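# How Small Can Progress Automata Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of DFAs (FDFA) represents a regular ω-language by a leading automaton and one progress DFA per leading state. A larger leading automaton may allow smaller progress DFAs. We ask how small they can get, under normalized acceptance, when the leading automaton is unrestricted. We show that the optimum is computable, and is attained by a leading automaton at most doubly exponential in the description of any given FDFA for the language. A double exponential is necessary: there are languages over $m+O(1)$ letters for which $O(m)$ leading states allow progress DFAs with seven states, while reaching six states takes $2^{2^{\Theta(m)}}$ leading states. Deciding whether $k$ progress states suffice is EXPSPACE-complete, both for $k=6$ with the alphabet in the input and for a fixed alphabet with $k$ in the input. It takes polynomial time when both are fixed.

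## 1 Introduction

Families of DFAs describe a regular ω-language through its ultimately periodic words $uv^\omega$. A leading automaton reads $u$, and the state it reaches selects a progress DFA that reads $v$. Angluin and Fisman [2] use them to learn all regular ω-languages from queries, building on the families of right congruences of Maler and Staiger [11]. Their three canonical FDFAs, the periodic, the syntactic and the recurrent, all have the smallest possible leading automaton.

Two remarks in [2] point to further savings. First, a progress DFA has to be correct only on words that loop on its leading state, and all other words are don't cares. Second, as Klarlund [7] showed, a finer leading automaton can make the progress automata exponentially smaller. The remarks reinforce each other, since refining the leading automaton removes loops and so creates don't cares. For instance, suppose that each of $n\ge2$ letters must occur infinitely often. The recurrent FDFA has one leading state and $2^n$ progress states. If the leading automaton instead waits for the letters in turn, a progress DFA need only check that the awaited letter occurs, which takes two states.

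Where does this process end? We call the least bound on the size of the progress DFAs, over all leading automata, the *progress complexity* of the language. It measures the part of the work that no finite memory of the prefix can take over. Since there are infinitely many leading automata to try, it is not evident that it can be computed.

Earlier work treats neighboring questions. Minimizing a DFA with don't cares is NP-hard [12]. Li, Schewe and Tang [10] exploit the don't cares of progress DFAs while keeping the canonical leading automaton. Angluin, Boker and Fisman [1] study operations on FDFAs with arbitrary leading automata. Bohn, Li, Löding and Schewe [4] decide in polynomial time whether an FDFA is saturated. Fisman, Goldberg and Zimerman [6] define a measure on progress DFAs that depends only on the language, and show that it captures the Wagner hierarchy [15]. Progress complexity is a different invariant: we shall see that it is unbounded already for parity automata with three priorities. To our knowledge it has not been studied.

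The closest problem for finite words is that of writing a DFA as an intersection of smaller DFAs, introduced by Kupferman and Mosheiff [8]. Spenner [14] shows that exponentially many factors may be needed, and Delb et al. [5] show that the problem is EXPSPACE-complete. Their reduction passes through automata with parameters. Parameters were used earlier for EXPSPACE lower bounds by Barceló, Libkin and Reutter [3], and we use this idea too. In the decomposition problem, however, there are only exponentially many candidate factors. Here we must bound an infinite search, and our lower bounds must hold against every leading automaton.

We characterize progress complexity by a finite condition, and construct an optimal leading automaton of doubly exponential size (Theorem 1). We then show that saving a single progress state, from seven to six, can raise the number of leading states from linear to doubly exponential (Theorem 2). Deciding whether this state can be saved is EXPSPACE-complete (Theorem 3). These two theorems use growing alphabets. They also hold over a fixed alphabet if the number of progress states is allowed to grow (Proposition 3).

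## 2 Preliminaries

Automata are deterministic and complete unless stated otherwise. We write $s\cdot x$ for the state reached from $s$ on the word $x$, and $M(x)$ for the state reached from the initial state of $M$. The *action* of $x$ is the map $s\mapsto s\cdot x$. A *loop* at $s$ is a nonempty word $x$ with $s\cdot x=s$. Every finite collection of automata has an *idempotent exponent*, a number $e\geq1$ such that $x^e$ and $x^{2e}$ act alike for all $x$. A nonempty word $y$ that acts idempotently is a loop at every state of the form $s\cdot y$.

For a monoid of words $U$, a state $s$ is *$U$-recurrent* if for every $w\in U$ there is $w'\in U$ with $s\cdot ww'=s$. From any state, some word of $U$ leads to a $U$-recurrent state. Words of $U$ lead from $U$-recurrent states to $U$-recurrent states.

A *parity automaton* has a priority on each transition. It accepts an ω-word if the largest priority seen infinitely often is even. The *top priority* of a finite path is the largest priority on it.

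**Definition 1 (FDFA [2]).** An FDFA $\mathcal F=(M,\{A_q\})$ consists of a leading automaton $M$, with all states reachable, and a progress DFA $A_q$ for each state $q$ of $M$. It *recognizes* a regular ω-language $L$ if, for every word $u$ and every loop $v$ at $M(u)$,
$$uv^\omega\in L\iff A_{M(u)}\text{ accepts }v .$$
It has *size* $(n,k)$ if $|M|\le n$ and $|A_q|\le k$ for all $q$. We then also say that it has *progress size* $k$.

Recognition means that under the normalized acceptance of [2], the family accepts exactly the pairs that represent words of $L$. As in [2], progress DFAs need not keep track of the leading state. An FDFA given as input to an algorithm is assumed to recognize a language.

**Definition 2 (Progress Complexity).** The progress complexity $\mathrm{pc}(L)$ is the least $k$ such that some FDFA of progress size $k$ recognizes $L$.

## 3 Optimal Leading Automata

We first observe that for restrictions preserved by products, such as being counter-free, there is no need to look beyond a parity automaton.

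**Proposition 1.** *Let $\mathcal C$ be a class of automata closed under product and change of initial state. Suppose that $L$ is recognized by an FDFA whose progress DFAs are built on automata in $\mathcal C$. Then every parity automaton for $L$, restricted to its reachable states, is the leading automaton of such an FDFA.*

*Proof.* Let $(M,\{A_q\})$ be the given family. Let $B\in\mathcal C$ be the product of all the $A_q$, each started in each of its states. It suffices to show the following. If $x,y$ are loops at the state that the parity automaton reaches on $u$, and $B(x)=B(y)$, then $ux^\omega\in L$ iff $uy^\omega\in L$.

Assume that the top priority of $x$ is at least that of $y$. Let $e$ be an idempotent exponent for $M$ and all $A_q$, and put $y'=y^e$ and $x'=(xy')^e$. These words are loops at $M(ux')$ and act alike on every $A_q$. Hence $ux'(x')^\omega\in L$ iff $ux'(y')^\omega\in L$. The top priorities of $x'$ and $y'$ are those of $x$ and $y$, so the claim follows. ∎

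A bound on the number of states is not preserved by products, and calls for a different leading automaton.

**Making the Loops Simple.** The next lemma is a version for transformations of the theorem of Le Saec, Pin and Weil on idempotent stabilizers [9]. We give a direct proof with an explicit bound. It uses an ordering by age, as in Safra's construction [13].

**Lemma 1.** *For every automaton $B$ with $K$ states there is an automaton $R$ with at most $K^{2K}$ states with the following property. For each state $r$ of $R$, the loops at $r$ act idempotently on $B$, and their images are linearly ordered by inclusion.*

*Proof.* A state of $R$ consists of a list $(s_1,\dots,s_K)$ of all states of $B$, and $K$ counters modulo $K$. The initial state is arbitrary. On a letter $a$, form $(s_1\cdot a,\dots,s_K\cdot a)$, delete each entry that equals an earlier one, and append the missing states in a fixed order. If anything was deleted, the *rank* of the step is the least deleted position $j$, and counter $j$ is incremented.

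Let $x$ be a loop at a state with list $(s_1,\dots,s_K)$. We show that $x$ maps all states into an initial segment of this list and fixes that segment pointwise.

Put a token on each entry. A token follows its entry, and if the entry is deleted it moves to the first equal entry. Thus the token that started on $s$ ends on $s\cdot x$, and its position never increases.

If no step has a rank, no token changes position, so $x$ acts as the identity. Otherwise let $j$ be the least rank that occurs. Tokens in positions below $j$ never change position. As the list returns to its initial value, $x$ fixes $s_1,\dots,s_{j-1}$. Counter $j$ also returns to its initial value, so at least $K$ steps have rank $j$. Each of them strictly lowers every token in a position $\ge j$. Hence all tokens end below position $j$. ∎

**Towers.** Fix an FDFA $(M,\{A_q\})$ recognizing $L\subseteq\Sigma^\omega$ and a number $k$. Let $B$ be the disjoint union of all the $A_q$ and of all transition structures on $\{1,\dots,k\}$. It has
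$$K=\sum_q|A_q|+k^{k|\Sigma|+1}$$
states. Write $x\equiv y$ if $x$ and $y$ act alike on $B$. In that case no $A_q$, and no DFA with at most $k$ states, distinguishes $x$ from $y$.

**Definition 3 (Tower).** A *tower* at a state $q$ of $M$ is a sequence $x_1,\dots,x_r$ of loops at $q$ such that $x_jx_i\equiv x_j$ whenever $i\le j$. A DFA *fits* the tower if it agrees with $A_q$ on every $x_i$.

From any sequence of loops $x_1,\dots,x_r$ at $q$ and any $e\geq1$ we form the loops
$$y_1=x_1^e,\qquad y_j=(x_jy_{j-1})^e. \tag{1}$$
Such nested powers are familiar from the Wagner hierarchy [6,15]. If the $x_j$ form a tower, then $y_j\equiv x_j$ for all $j$, by induction.

**Theorem 1.** *The following are equivalent.*

1. *$\mathrm{pc}(L)\le k$.*
2. *Every tower is fitted by a DFA with at most $k$ states.*
3. *$L$ is recognized by an FDFA of size $(|M|\cdot K^{2K},\,k)$.*

*Proof.* (1 ⇒ 2) Let $(M',\{A'_{q'}\})$ recognize $L$ with progress size $k$, and let $x_1,\dots,x_r$ be a tower at $q=M(u)$. Form the words (1) with an idempotent exponent for $M'$. Each $y_i$ acts idempotently on $M'$ and is a suffix of $y_r$, so it is a loop at $q'=M'(uy_r)$. It is also a loop at $q=M(uy_r)$. Hence both $A'_{q'}$ and $A_q$ accept $y_i$ exactly when $uy_ry_i^\omega\in L$. Since $y_i\equiv x_i$, the DFA $A'_{q'}$ fits the tower.

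(2 ⇒ 3) Apply Lemma 1 to $B$, and take the reachable part of $M\times R$ as leading automaton. At a state $(q,r)$, choose one loop from each $\equiv$-class that contains one, and order these loops by decreasing image. An idempotent map fixes its image pointwise, so they form a tower at $q$. A DFA that fits it agrees with $A_q$ on all loops at $(q,r)$, and serves as the progress DFA.

(3 ⇒ 1) is immediate. ∎

Since $\mathrm{pc}(L)\le\max_q|A_q|$, the optimum is attained with $K$ at most exponential in the description of the given family.

**Proposition 2.** *Given an FDFA for $L$ and a number $k$, one can decide in exponential space whether $\mathrm{pc}(L)\le k$. For fixed $k$ and $\Sigma$, polynomial time suffices.*

*Proof.* We may assume $k<\max_q|A_q|$. We guess a tower that no $k$-state DFA fits, letter by letter. It suffices to verify $x_jx_j\equiv x_j$ and $x_jx_{j-1}\equiv x_j$, since these imply the other tower conditions by induction. We store $q$, the current state of $M$, the actions on $B$ of the current word and the previous loop, and the set of $k$-state DFAs that fit so far. This takes exponential space, and Savitch's theorem gives the first claim.

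Now fix $k$ and $\Sigma$. Call two loops at $q=M(u)$ *similar* if they reach the same state of $A_q$ and act alike on all $k$-state automata. There are $O(|A_q|)$ similarity classes, and a graph search finds a representative of each.

We use a rotation argument, as in [4]. If $x$ is a loop at $q$ and $y,y'$ are loops at $q$ or empty, then $u(yxy')^\omega=uy(xy'y)^\omega$. So $A_q$ accepts $yxy'$ iff it accepts $xy'y$. Therefore, in a product of loops, replacing a factor by a similar one changes neither the verdict of $A_q$ nor that of any $k$-state DFA.

An unfitted tower has an unfitted subtower of bounded length, with one loop refuting each DFA. With $e=K!$, the words (1) always form a tower. Hence an unfitted tower exists iff one is obtained by applying (1) to a sequence of representatives of bounded length. There are polynomially many such sequences, and the actions of the $y_j$ can be computed by repeated squaring. ∎

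## 4 Lower Bounds via Templates

For lower bounds we need control over the progress DFAs, whatever the leading automaton does. We construct languages that force small progress DFAs to come from a prescribed set of automata. We then use that set as a memory of exponential size.

**Definition 4 (Template).** Let $p\ge5$ be prime, and let $\Gamma$ be an alphabet with a distinguished letter $\mu$. A word is *marked* if it contains $\mu$. A *template* assigns to each $i\in\mathbb Z_p$ and $a\in\Gamma$ a set $\Delta(i,a)\subseteq\mathbb Z_p$ of size one or two, such that $\bigcap_i\Delta(i,a)=\emptyset$ for every $a$. An *instance* is a transition structure on $\mathbb Z_p$ with $i\cdot a\in\Delta(i,a)$ for all $i,a$.

**Definition 5 (Program).** A *program* is a partial deterministic automaton $G$ over $\Gamma$ with initial state $h$, such that there is a marked loop at $h$ and every unmarked loop, at any state, passes through $h$. It is *separable* if, for every marked loop $f$ at $h$ and every unmarked loop $g$ at $h$, the actions of $f$ and $g$ differ in some instance.

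Given $\Delta$ and $G$, we define a parity automaton $P$ over $\Sigma=\Gamma\cup\{\mathsf o,\mathsf t,\mathsf c,\mathsf d\}$. The new letters open, turn, check and dismiss a test. The states of $P$ are those of $G$, a *test state* for each $S\subseteq\mathbb Z_p$ of size one or two, and a dead state. The initial state is $h$. Transitions not listed in Table 1 lead to the dead state with priority 1. We write $L(\Delta,G)$ for the language of $P$.

| Transition | Condition | Priority |
|---|---|---|
| those of $G$ | | 2 on $\mu$, otherwise 1 |
| $h\xrightarrow{\mathsf o}\{0\}$ | | 2 |
| $S\xrightarrow{\mathsf t}S+1$ | | 2 |
| $\{i\}\xrightarrow{a}\Delta(i,a)$ | $a\in\Gamma$ | 2 |
| $S\xrightarrow{\mathsf d}h$ | | 2 |
| $S\xrightarrow{\mathsf c}h$ | $0\notin S$ | 2 |
| $\{0\}\xrightarrow{\mathsf c}h$ | | 3 |

**Table 1.** The transitions of $P$. We call the last one *fatal*.

**Lemma 2.** *$L(\Delta,G)$ is recognized by an FDFA of size $(|G|+O(p^2),\,p+2)$, computable in polynomial time. If $G$ is separable, then $\mathrm{pc}(L(\Delta,G))\le p+1$.*

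*Proof.* Extend an instance $\delta$ to an automaton $D_\delta$ over $\Sigma$ with states $\mathbb Z_p\cup\{z\}$, where $z$ is a sink. On $\mathbb Z_p$, the letter $\mathsf t$ adds one, and $\mathsf o$ and $\mathsf d$ send everything to $0$. The letter $\mathsf c$ sends $0$ to $z$ and the rest of $\mathbb Z_p$ to $0$.

Run $D_\delta$ along a path of $P$ that avoids the dead state. Start it in $\mathbb Z_p$, and in $S$ if the path begins at a test state $S$. Until the first fatal transition, $D_\delta$ stays in $\mathbb Z_p$, and it is in $S$ whenever $P$ is at a test state $S$. Consequently,
$$D_\delta\text{ ends in }z\iff\text{the path contains a fatal transition.}\tag{2}$$

For the first claim, use $P$ as leading automaton and any instance $\delta$. At the dead state, reject everything. At a test state $S$, all loops have top priority at least 2, so use $D_\delta$ with an initial state in $S$ and accepting set $\mathbb Z_p$. At a state of $G$, a loop has top priority 1 iff it contains neither $\mu$ nor $\mathsf o$. Call such a loop *plain*. Add to $D_\delta$ a new initial state, which moves to $0$ on $\mu$ and $\mathsf o$ and stays put otherwise, and again accept $\mathbb Z_p$. Correctness follows from (2).

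For the second claim, let $B$ be the disjoint union of all the $D_\delta$ and a two-state automaton that leaves its state $\iota$ for a sink exactly on $\mu$ and $\mathsf o$. Take $R$ from Lemma 1 and use $P\times R$ as leading automaton. Dead and test states are treated as before.

Consider a state $(s,r)$ with $s$ in $G$. If all its loops are plain, reject everything. If none is plain, use $D_\delta$ with initial state $0$ and accepting set $\mathbb Z_p$. Otherwise, let $g$ be a plain loop with smallest image in $B$, and $f$ a non-plain loop with largest image. Only the image of $g$ contains $\iota$, so $\operatorname{Im}f\subset\operatorname{Im}g$.

Suppose that some $D_\delta$ has a state $i\in\operatorname{Im}g\setminus\operatorname{Im}f$. Then $i\neq z$. Every plain loop fixes $i$, and no other loop has $i$ in its image. By (2), we may use $D_\delta$ with initial state $i$ and accepting set $\mathbb Z_p\setminus\{i\}$.

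Suppose that there is no such state. Then $gf$ acts like $g$ in every $D_\delta$. We find a marked loop $f'$ of $G$ at $s$ that acts like $g$ in every instance.

- If $f$ does not contain $\mathsf o$, take $f'=gf$.
- If $f$ contains $\mathsf o$, then $gf$, and hence $g$, is constant on $\mathbb Z_p$ in every $D_\delta$. Take $f'=f''g$, where $f''$ is any marked loop of $G$ at $s$. One exists because $g$ passes through $h$.

Write $g=g_1g_2$, where $g_1$ leads from $s$ to $h$. The loops $g_2f'g_1$ and $g_2gg_1$ at $h$ contradict separability. ∎

**Forcing the Progress DFAs.** We now show that, at suitable leading states, a progress DFA with $p+1$ states must have the shape used above.

**Lemma 3.** *Let $(M,\{A_q\})$ recognize $L(\Delta,G)$ with progress size $p+1$. There is a nonempty set $H$ of states of $M$, closed under reading loops of $G$ at $h$, such that the following hold for every $q\in H$.*

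1. *If $v$ is a loop of $G$ at $h$ and a loop of $M$ at $q$, then $A_q$ accepts $v$ iff $v$ is marked.*
2. *Restricted to $\Gamma$, the automaton $A_q$ is the disjoint union of an instance and one state $z$ fixed by all letters.*

*Proof.* Let $U_0$ be the monoid of words that lead $P$ from $h$ to $h$ without a fatal transition. Let $N=(p+1)!$ and $y=\mathsf o\,\mathsf t^N\mathsf c$. This word leads from $h$ to $h$ and ends in a fatal transition. Let $U$ be the monoid generated by $U_0$ and $y$.

In $M$, follow a word of $U$ from the initial state to a $U$-recurrent state, and then a word of $U_0$ to a $U_0$-recurrent state $q_*$. Put $H=q_*\cdot U_0$. Every $q\in H$ is recurrent for both monoids and is reached by a word of $U$. Thus $A_q$ accepts a loop $v\in U$ at $q$ iff the top priority of $v$ from $h$ is 2. Since the loops of $G$ at $h$ belong to $U_0$, this gives closure and item 1.

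For item 2, fix $q\in H$ and let $Q$ be the state set of $A_q$.

*Step 1: the word $y$ causes a collapse.* Take a word of $U_0$ whose image in $Q$ is as small as possible. Append $\mathsf{od}$, complete it by a word of $U_0$ to a loop at $q$, and take a power that is idempotent on $Q$. The result is an accepted loop $g\in U_0$, whose image $I=Q\cdot g$ is again of minimum size.

Call $J\subseteq Q$ *stable* if $|J|=|I|$ and every word of $U_0$ is injective on $J$. By minimality $I$ is stable. Words of $U_0$ take stable sets to stable sets.

Suppose that $y$ also takes stable sets to stable sets. Then every word of $U$ is injective on $I$. Choose $w\in U$ with $q\cdot yw=q$, and let $f$ be a power of $gywg$ that is idempotent on $Q$. It maps $I$ injectively into $I$, so it fixes $I$ pointwise. As $f$ begins with $g$, it acts like $gf$, and hence like $g$. But $f$ is a loop at $q$ with top priority 3, so it is rejected. This is a contradiction.

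Hence there are a stable set $J$ and a word $w\in U_0$ such that $yw$ is not injective on $J$. In particular $|I|\ge2$. Put $X=J\cdot\mathsf o\,\mathsf t^N$. Let $\varphi,\psi:Q\to I$ be the actions of $\mathsf c\,wg$ and $\mathsf d\,g$. Stability of $J$ and Table 1 give the following for all $i,j\ge0$, read modulo $p$ where they denote template states.

- (a) $|X\cdot\mathsf t^i|=|I|$, and $\psi$ maps $X\cdot\mathsf t^i$ bijectively onto $I$.
- (b) $\varphi$ is injective on $X\cdot\mathsf t^i$ if $p\nmid i$. By the choice of $J$ and $w$, it is not injective on $X$.
- (c) If $a\in\Gamma$ and $-j\notin\Delta(i,a)$, then $\mathsf t^ia\,\mathsf t^j$ followed by $\varphi$ is injective on $X$.

*Step 2: the action of $\mathsf t$.* Since $N\ge|Q|$, every state of $X$ lies on a cycle of $\mathsf t$. If no cycle had length $p$, the least common multiple $\ell$ of the cycle lengths would be prime to $p$. Then $X\cdot\mathsf t^\ell=X$ would contradict (b). So $\mathsf t$ has a cycle $C$ of length $p$. At most one state lies outside $C$, and if it belongs to $X$ then $\mathsf t$ fixes it.

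As $|I|\ge2$, some $s\in I$ has its preimage $Y=\psi^{-1}(s)$ inside $C$. By (a), each of the sets $X\cdot\mathsf t^i$ with $0\le i<p$ meets $Y$ exactly once. Each state of $X\cap C$ is carried to each state of $Y$ by exactly one of these $\mathsf t^i$. Therefore
$$|X\cap C|\cdot|Y|=p .$$
By (b) we have $X\cdot\mathsf t\ne X$, so $X\cap C\ne C$. Since $p$ is prime, $|X\cap C|=1$. Thus $X$ consists of one state of $C$ and a state $z\notin C$, and $|I|=2$.

Identify $C$ with $\mathbb Z_p$ so that $X=\{0,z\}$ and $\mathsf t$ adds one. By (b), $\varphi$ takes one of its two values on $\{0,z\}$ and the other on $C\setminus\{0\}$.

*Step 3: the action of $\Gamma$.* Fix $a\in\Gamma$ and $i\in\mathbb Z_p$. By (c), $\varphi$ distinguishes $i\cdot a\,\mathsf t^j$ from $z\cdot a\,\mathsf t^j$ for at least $p-2\ge3$ residues $j$. If $i\cdot a$ and $z\cdot a$ were both in $C$, this could hold for at most two residues. If both were $z$, it would hold for none. So one of them is $z$ and the other is some $r\in C$.

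The residue $j=-r$ does not distinguish them, so $r\in\Delta(i,a)$ by (c). If $z\cdot a\ne z$, it follows that $z\cdot a\in\Delta(i,a)$ for every $i$, which Definition 4 excludes. Hence $z\cdot a=z$ and $i\cdot a\in\Delta(i,a)$ for all $i$. ∎

In particular, $\mathrm{pc}(L(\Delta,G))$ is always $p+1$ or $p+2$.

**Programming with Five States.** Let $p=5$ and $m\geq1$. The template $\Delta_m$ has the following $m+O(1)$ letters.

- The letters $\mu,\gamma_0,\gamma_1$ act as the identity.
- Each non-constant map on $\mathbb Z_5$ has a letter that performs it. We write $(s\to s')$ for the letter that moves $s$ to $s'$ and fixes the other states.
- For $0\le j\le m$, the letter $\xi_j$ has $\Delta_m(0,\xi_j)=\{0,1\}$ and fixes the other states.

An instance is determined by the vector $\theta\in\{0,1\}^{m+1}$ with $\theta_j=0\cdot\xi_j$. We call it the *cell* $\theta$, with *address* $(\theta_1,\dots,\theta_m)$, and we call its current state its *value*. A word acts on all cells at once.

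For distinct $r,r'$, conjugating $\xi_j$ by a permutation gives a word that moves $r$ to $r'$ in the cells with $\theta_j=1$ and changes nothing else. From these words we build, for $s\in\{0,1,2\}$ and $s'\in\{0,1,2,4\}$, the *instruction*
$$\langle s\to s'\text{ if }\theta_i=b,\ \theta_j=b'\rangle .$$
It uses the value 3 as scratch space, in two stages.

1. Move $s$ to $3$ if $\theta_i=1$. If $b=0$, then swap $s$ and $3$.
2. If $b'=1$, move $3$ to $s'$ if $\theta_j=1$, and then apply $(3\to s)$. If $b'=0$, move $3$ to $s$ if $\theta_j=1$, and then apply $(3\to s')$.

On values other than 3, this word of bounded length changes $s$ to $s'$ in the cells that satisfy both conditions, and changes nothing else. An instruction with one condition is obtained by repeating the condition.

We describe programs as flowcharts. Each binary choice is announced by reading $\gamma_0$ or $\gamma_1$, so that the flowchart is a partial deterministic automaton.

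**The Price of One State.** Our first program makes the leading automaton remember a set of addresses.

**Theorem 2.** *For every $m\ge1$ there is a language $L_m$ over $m+O(1)$ letters that is recognized by an FDFA of size $(O(m),7)$ and has $\mathrm{pc}(L_m)=6$. Every FDFA of progress size 6 for $L_m$ has at least $\binom{2^m}{2^{m-1}}$ leading states, and $2^{2^{O(m)}}$ leading states suffice.*

*Proof.* For an address $\alpha$ and $b\in\{0,1\}$, let
$$\mathit{at}_\alpha(b,b')=(b\to2)\ \prod_{j=1}^m\Big(\gamma_{\alpha_j}\,\langle2\to b\text{ if }\theta_j\ne\alpha_j\rangle\Big)\ (2\to b').$$
On the values $0,1,4$, this changes $b$ to $b'$ in the cells with address $\alpha$ and changes nothing else. From $h$, the program $G$ chooses one of the following commands, performs it, and returns to $h$:
$$\mathit{idle}=(2\to0)(3\to0),\qquad \mathit{set}_\alpha=\mathit{at}_\alpha(0,1),\qquad \mathit{fire}_\alpha=\mathit{at}_\alpha(1,4)\,(1\to0)\,\mu .$$
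We leave implicit the letters that announce the command. The bits of $\alpha$ are chosen one at a time and need not be remembered, so $|G|=O(m)$. Let $L_m=L(\Delta_m,G)$.

An unmarked loop at $h$ fixes the value 1 in every cell. A marked loop whose first fire command is $\mathit{fire}_\alpha$ takes 1 to 4 in the cells with address $\alpha$. So $G$ is separable. Lemmas 2 and 3 give the first sentence of the theorem. Theorem 1, with $K=2^{O(m)}$, gives the upper bound.

For the lower bound, take an FDFA of progress size 6 and the set $H$ of Lemma 3. A *round* is a sequence of idle and set commands that does not include $\mathit{set}_\beta$, followed by $\mathit{fire}_\beta$, for some $\beta$. A round takes 0 to 0 in every cell. Let $V$ be the monoid generated by the rounds, and choose a $V$-recurrent state $q\in H$. For a set $Z$ of addresses, let $w_Z$ be the product of the commands $\mathit{set}_\alpha$ for $\alpha\in Z$, in a fixed order. We show that the states $q\cdot w_Z$ with $|Z|=2^{m-1}$ are distinct.

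Suppose that $q\cdot w_Z=q\cdot w_{Z'}$ for two different such sets. Let $W$ be the set of addresses that belong to both or to neither. Let $g$ be a power of $\mathit{idle}\,w_W$ that is idempotent on the leading automaton, and put
$$r=q\cdot w_Zg=q\cdot w_{Z'}g\in H .$$
On $\Gamma$, the DFA $A_r$ consists of a cell, with address $\alpha$ say, and a fixed state $z$. Since $g$ is an unmarked loop at $r$, the state $s=A_r(g)$ is rejecting. Since $g$ begins with *idle*, we have $s\in\{0,1,4,z\}$.

If $s=0$ then $\alpha\notin W$. Every address outside $W$ lies in exactly one of $Z$ and $Z'$. So, exchanging $Z$ and $Z'$ if necessary, we may assume that
$$s=1\ \Rightarrow\ \alpha\in Z\cup W,\qquad\quad s=0\ \Rightarrow\ \alpha\notin Z\cup W. \tag{3}$$
Pick $\beta\in Z'\setminus Z$. Then $\beta\notin Z\cup W$, so $w_Z\,g\,\mathit{fire}_\beta$ is a round. As $q$ is $V$-recurrent, there is $v\in V$ for which
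$$f=\mathit{fire}_\beta\;v\;w_Z\,g$$
is a loop at $r$.

We claim that $f$ fixes $s$. This is clear for $s\in\{4,z\}$. For $s\in\{0,1\}$, the command $\mathit{fire}_\beta$ takes $s$ to 0, because $s=1$ implies $\alpha\ne\beta$. Then $v$ fixes 0, and $w_Zg$ takes 0 to $s$ by (3). Thus $A_r$ rejects the marked loop $gf$, contradicting Lemma 3. ∎

**The Complexity of Saving a State.** Our second program runs a Turing machine on the cells.

**Theorem 3.** *Given an FDFA for $L$ and a number $k$, deciding whether $\mathrm{pc}(L)\le k$ is EXPSPACE-complete. When the alphabet is part of the input, hardness holds already for $k=6$ and input families of progress size 7.*

*Proof.* Membership is Proposition 2. For hardness we use the following standard EXPSPACE-complete problem. Given a deterministic Turing machine $T$ with tape alphabet $\{0,1\}$, and $m\geq1$ in unary, does $T$ accept when started on a circular tape of $2^m$ zeros? We may assume that the head moves in every step, and that the accepting state is reachable in the graph of the finite control.

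We use $\Delta_m$. The cells with $\theta_0=1$ store the tape. Among the cells with $\theta_0=0$, the one addressed by the head position has value 1 and the others have value 0. The program cannot read the cells. It guesses what it needs, and a wrong guess sends some cell to 4, a value that all subsequent operations preserve.

To *read bit $j$* of the head position, the program guesses a bit $\alpha_j$ and performs $\langle1\to4\text{ if }\theta_0=0,\ \theta_j\ne\alpha_j\rangle$. It has two procedures.

- $\mathit{access}(b,b')$, for $b\in\{0,1\}$ and $b'\in\{0,1,4\}$. Perform $\langle b\to2\text{ if }\theta_0=1\rangle$. For $j=1,\dots,m$, read $\alpha_j$ and perform $\langle2\to b\text{ if }\theta_j\ne\alpha_j\rangle$. Finish with $(2\to b')$.
- $\mathit{shift}(\pm1)$. Perform $\langle0\to2\text{ if }\theta_0=0\rangle$. For $j=1,\dots,m$, least significant bit first, read $\alpha_j$, compute bit $\alpha'_j$ of $\alpha\pm1$ modulo $2^m$, and perform $\langle2\to0\text{ if }\theta_j\ne\alpha'_j\rangle$. Only the carry or borrow is remembered between bits. Finish with $\langle1\to0\text{ if }\theta_0=0\rangle$ and $(2\to1)$.

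If the guesses are right, *access* changes the scanned tape cell to $b'$ provided its value is $b$, and *shift* moves the head. Neither changes anything else. A wrong guess of an address bit sends the cell that marks the head to 4.

To simulate a step of $T$, the program reads $\mu$, guesses the scanned symbol $b$, and performs $\mathit{access}(1-b,4)$. This sends a cell to 4 if $b$ is wrong. It then writes with *access*, moves with *shift*, and updates the control state.

Let $\nu$ be the letter that sends $0,1,2,3$ to $0$ and fixes $4$. From $h$, the program $G$ chooses between two commands.

- The *idle* command reads $\nu$ and returns to $h$.
- A *run* reads $\nu\mu$. It places the head at address zero by $\langle0\to1\text{ if }\theta_0=0\rangle$, followed by $\langle1\to0\text{ if }\theta_j=1\rangle$ for $j=1,\dots,m$. It then simulates steps of $T$. On reaching the accepting state it reads $\nu$ and returns to $h$.

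Every cycle inside the simulation contains $\mu$, so $G$ satisfies Definition 5. Its size is polynomial. By Lemma 2, we can compute in polynomial time an FDFA of progress size 7 for $L=L(\Delta_m,G)$.

Suppose that $T$ does not accept. Then every completed run contains a wrong guess, so every marked loop at $h$ takes 0 to 4 in some cell. Unmarked loops at $h$ fix 0. Thus $G$ is separable and $\mathrm{pc}(L)\le6$.

Suppose that $T$ accepts. The run $x$ in which all guesses are right acts like $\nu$ on every cell. Assume that $L$ has an FDFA of progress size 6, and take $q\in H$ as in Lemma 3. With an idempotent exponent $e$ for its leading automaton, put $g=\mathit{idle}^{\,e}$ and $f=(xg)^e$. Both words are loops at $r=q\cdot f\in H$, and both act like $\nu$ on $A_r$. Only $f$ is marked, contradicting Lemma 3.

Hence $\mathrm{pc}(L)\le6$ iff $T$ does not accept. Since EXPSPACE is closed under complement, the theorem follows. ∎

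**Canonical Inputs and Fixed Alphabets.** The lower bounds survive two natural restrictions, taken separately.

**Proposition 3.**

1. *With the alphabet in the input, deciding whether $\mathrm{pc}(L)\le6$ remains EXPSPACE-hard when $L$ is given by its recurrent FDFA.*
2. *Theorems 2 and 3 hold over a fixed alphabet if 6 and 7 are replaced by $p+1$ and $p+2$, where $p$ is the least prime $\ge5(m+1)$, and the $O(m)$ leading states in Theorem 2 are replaced by $O(m^2)$.*

*Proof.* For item 1, add a letter for each non-dead state $s$ of $P$. It leads from $s$ to a new accepting sink, and from every other state of $P$ to the dead state. The resulting automaton $P'$ has pairwise inequivalent states, so its reachable part is the canonical leading automaton of its language $L'$. The recurrent progress DFA at $s$ is the minimal DFA for the loops at $s$ with even top priority. It has $O(|P'|)$ states and is computable in polynomial time.

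Restricting an FDFA for $L'$ to the old letters gives one for $L$. Conversely, take an FDFA for $L$, let it ignore the new letters, and multiply its leading automaton by $P'$. Outside the two sinks no loop contains a new letter, and at the sinks one progress state suffices. So $\mathrm{pc}(L')=\mathrm{pc}(L)$.

For item 2, use a template on $\mathbb Z_5\times\mathbb Z_{m+1}$, padded to $p$ states with states that all letters fix. The letters other than the $\xi_j$ act on the first coordinate. The $\xi_j$ are replaced by two letters. The letter $\rho$ increments the second coordinate. The letter $\xi$ has $\Delta((0,j),\xi)=\{(0,j),(1,j)\}$ and fixes the other states. Instances again correspond to vectors $\theta\in\{0,1\}^{m+1}$.

In the programs, replace $\xi_j$ by $\rho^j\xi\rho^{m+1-j}$. In the instance $\theta$, a translated word acts on $\mathbb Z_5\times\{i\}$ as the original word acts on the cell $(\theta_i,\theta_{i+1},\dots)$, with indices modulo $m+1$. So on translated words every instance is a disjoint union of cells and fixed states, and every cell occurs in some instance. Both proofs therefore apply. In the proof of Theorem 2, take the cell that contains the initial state of $A_r$, and treat padding states like $z$. ∎

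## 5 Conclusions

Enlarging the leading automaton of an FDFA can shrink its progress DFAs down to a limit that depends only on the language. We have characterized this limit by towers of loops and shown that deciding whether it is at most $k$ is EXPSPACE-complete. A leading automaton of doubly exponential size always attains it, and in the worst case a double exponential is needed.

Our lower bounds concern the exact optimum and use three priorities. We leave open the cost of approximating the optimum, the case of deterministic Büchi languages, and the least fixed $k$ for which the decision problem is EXPSPACE-hard.
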